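\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\WMin}{WMin}
\newcommand{\Ah}{\widehat{A}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{counterexample}{Counterexample}[section]

\begin{document}
\title{A Short Proof of the Error Bound Characterizations\\
for Merit Functions in Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-14mm}
\begin{center}
\begin{minipage}{5.8in}
{\bf Abstract.} A theorem of Han relates thirteen conditions describing the
global error bound property of the merit function
$\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x)-F(a))\bigr)$ of a linear vector
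optimization problem. We give a short proof of the whole theorem from the
definitions. The positive part of $\theta$ is a supremum of radii of balls
contained in the ordering cone, and adding such balls gives the estimates on
$\theta$ that are needed. Nine of the conditions then form one cycle of
implications. Three more are the same inequality on nested neighborhoods of
the solution set, and the last is its image under $F$. The proof uses neither
duality nor convexity of $A$. We also recover Han's sufficient condition in
terms of directional derivatives, and show by an example in $\mathbb R^3$
that it is not necessary.

\medskip
{\bf Keywords:} Vector optimization; Merit function; Error bound; Linear
regularity; Global slope.
\end{minipage}
\end{center}

\section{Introduction}

In vector optimization the values of the objective are compared by means of a
convex cone, and the solution set is usually nonconvex even for linear data
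\cite{Jahn}. A merit function describes this set by one scalar equation. It
has an error bound if a constant multiple of its value at each feasible point
dominates the distance from that point to the solution set.

For the problem $\operatorname{Min}_C\{F(x):x\in A\}$, Liu, Ng and Yang
\cite{LNY} used the oriented distance function $\Delta_C$ of Hiriart-Urruty
\cite{HU} to construct the merit function
\[
\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x)-F(a))\bigr).
\]
They showed that its zeros in $A$ are the weakly efficient solutions, that on
$A$ it is comparable to the distance from an auxiliary set $\Ah$, and that it
has an error bound exactly when $\{A,\Ah\}$ is linearly regular.

The general study of error bounds goes back to Hoffman \cite{Hoffman}.
Criteria for lower semicontinuous functions have been given through descent
conditions by Takahashi \cite{Takahashi} and Hamel \cite{Hamel}, through
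directional derivatives by Ng and Zheng \cite{NgZheng}, and through slopes by
Az\'e and Corvellec \cite{AC} and Kruger \cite{Kruger}. Cuong and Kruger
\cite{CK} give a unified account of the slope criteria.

Han \cite[Theorem 4.1]{Han} joined these two lines of work in a theorem on
thirteen conditions for $\theta$. Nine are always equivalent, and the other
four become equivalent to them under additional hypotheses on $A$ or $F$. The
proof quotes three theorems of \cite{LNY}, obtains Lipschitz continuity from
the dual formula for $\Delta_C$, and then verifies nineteen implications
separately. The sequel \cite{Han2} carries nine of the conditions over to
general functions by the same arguments. We know of no other proof of the
full theorem.

The purpose of this paper is to give a simpler proof. It has three
components.

First, we read $\max\{\theta,0\}$ as a supremum of radii of balls contained
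in $C$. One short lemma (Lemma~\ref{lem}) then replaces the dual formula and
the quoted properties of $\theta$.

Second, we compare the conditions with one another instead of comparing each
with the error bound (Theorem~\ref{main}). In a suitable order, the first
nine form a cycle in which eight implications take a line or two each. The
three conditions concerning points near the solution set are settled together
by inclusions between sets. Completeness, compactness and boundedness are
each used once.

Third, we deduce the directional derivative criterion
\cite[Theorem 6.3]{Han} (Theorem~\ref{dir}). The abstract of \cite{Han}
describes this criterion as a characterization, whereas the theorem there
asserts sufficiency. Counterexample~\ref{ex} shows that the converse is
false.

Section~2 fixes the notation, and Section~3 contains the lemma on $\theta$.
Section~4 proves the main theorem and compares the proof with earlier work.
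Section~5 treats directional derivatives, and Section~6 concludes.

\section{Preliminaries}

\subsection{Basic notation}

We work under the standing assumptions of \cite{Han}. The spaces $X$ and $Y$
are real Banach spaces and $F:X\to Y$ is linear and continuous. The set
$A\subseteq X$ is nonempty, closed and convex, and $C\subseteq Y$ is a closed
convex cone with $F(X)\cap\intr C\neq\emptyset$. The sets of weakly efficient
solutions and of weakly efficient values are
\[
E_w=\{x\in A:F(x)\notin F(A)+\intr C\},\qquad \WMin(F(A),C)=F(E_w).
\]
We write $B(y,t)$ for the open ball with center $y$ and radius $t>0$, and
$d_D(x)=d(x,D)$ for the distance from $x$ to $D$. The Hausdorff distance is
\[
d_H(Q,D)=\max\Bigl\{\sup_{x\in Q}d_D(x),\ \sup_{x\in D}d_Q(x)\Bigr\}.
\]
An empty set of nonnegative numbers has infimum $+\infty$ and supremum $0$.
We do not assume that $E_w$ is nonempty.

\subsection{The oriented distance function}

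The oriented distance function of $C$ is $\Delta_C=d_C-d_{Y\setminus C}$. At
each point at least one of the two terms vanishes, so
\begin{equation}\label{pos}
\max\{-\Delta_C,0\}=d_{Y\setminus C}.
\end{equation}

\subsection{Problem-specific notation}

Put $C_X=F^{-1}(C)$, $\Ah=X\setminus(A+\intr C_X)$ and $L=\|F\|$. The set
$\Ah$ is closed. By rescaling a point of $F^{-1}(\intr C)$, we fix $u\in X$
such that
\begin{equation}\label{u}
B(tF(u),t)\subseteq C,\qquad\forall t>0.
\end{equation}

\section{Properties and primal representation of the merit function}

This section contains everything about $\theta$ that the main theorem
requires.

\begin{definition}[\cite{LNY}]
The merit function is $\theta(x)=\sup_{a\in A}\bigl(-\Delta_C(F(x-a))\bigr)$
for $x\in X$. We write $\theta_+=\max\{\theta,0\}$.
\end{definition}

As in \cite{Han}, we assume that $\theta$ is finite on $X$. This excludes
$C=Y$, so $0\notin\intr C$, and hence $L>0$ and $u\neq0$. By \eqref{pos},
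\begin{equation}\label{ball}
\theta_+(x)=\sup_{a\in A}d_{Y\setminus C}(F(x-a))
=\sup\{t>0: B(F(x-a),t)\subseteq C\text{ for some }a\in A\}.
\end{equation}

\begin{lemma}\label{lem}
The merit function has the following properties.
\begin{enumerate}
\item[(a)] $\theta_+$ is $L$-Lipschitz on $X$, $\theta=\theta_+$ on $A$, and
$E_w=\{x\in A:\theta(x)=0\}$.
\item[(b)] $d_{\Ah}\le\|u\|\,\theta_+$ and $\theta_+\le L\,d_{\Ah}$ on $X$.
In particular, $E_w=A\cap\Ah$.
\item[(c)] $\inf_A\theta=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a). By \eqref{ball}, $\theta_+$ is a finite-valued supremum of $L$-Lipschitz
functions, and $\theta_+(x)>0$ exactly when $F(x)\in F(A)+\intr C$. For
$x\in A$, the choice $a=x$ gives $\theta(x)\ge-\Delta_C(0)=0$.

(b). Suppose that $t>0$ and $x-tu\notin\Ah$. Then $F(x-a)-tF(u)\in C$ for
some $a\in A$. Adding the ball \eqref{u} gives $B(F(x-a),t)\subseteq C$, so
$t\le\theta_+(x)$. Thus $x-tu\in\Ah$ for every $t>\theta_+(x)$, which proves
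the first inequality. If $\theta_+(x)>0$, then
$x\in A+F^{-1}(\intr C)\subseteq A+\intr C_X$. So the $L$-Lipschitz function
$\theta_+$ vanishes on $\Ah$, which proves the second.

(c). Suppose that $\theta>t>0$ on $A$. By \eqref{ball} we can choose
$a_0,a_1,\ldots\in A$ successively with $B(F(a_{k-1}-a_k),t)\subseteq C$.
Adding the first $n$ balls gives $B(F(a_0-a_n),nt)\subseteq C$. Hence
$\theta(a_0)\ge nt$ for all $n$, although $\theta(a_0)$ is finite.
\end{proof}

\begin{remark}
The descriptions of $E_w$, and the comparison of $\theta$ with $d_{\Ah}$ on
$A$, are due to Liu, Ng and Yang \cite[Theorems 1 and 3]{LNY}. The Lipschitz
property is in \cite[Theorem 3.1]{Han}. Translation along an interior
direction of the cone, used in (b), is the idea behind the scalarization of
Gerth and Weidner \cite{GW}. Part (c) serves only to avoid assuming
$E_w\neq\emptyset$.
\end{remark}

\section{Error bounds of the merit function}

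For $t\ge0$ and $x\in X$, put
\[
\Phi(t)=\{a\in A:\theta(a)\le t\},\qquad
\zeta(x)=\inf_{a\in A}\bigl(\theta(a)+\|x-a\|\bigr).
\]
The global slope at $x\in A\setminus E_w$ is
\[
m(x)=\sup\Bigl\{\frac{\theta(x)-\theta(y)}{\|x-y\|}:
y\in A,\ \theta(y)<\theta(x)\Bigr\}.
\]
We keep the numbering of the conditions in \cite{Han}.

\begin{theorem}[{Han \cite[Theorem 4.1]{Han}}]\label{main}
Consider the following conditions. Each asserts that the constants
$\tau,\kappa,\alpha,\beta,\gamma,c,t_0$ occurring in it can be chosen
positive and independent of the variables.
\begin{enumerate}
\item[(i)] $d(x,E_w)\le\tau\theta(x)$ for all $x\in A$.
\item[(ii)] $d_{A\cap\Ah}(x)\le\kappa\max\{d_A(x),d_{\Ah}(x)\}$ for all
$x\in X$.
\item[(iii)] $d(x,E_w)\le\tau d_{\Ah}(x)$ for all $x\in A$.
\item[(iv)] Every $x\in A$ admits $y\in A$ with $\|x-y\|\le\alpha\theta(x)$
and $\theta(y)\le\beta\theta(x)$, where $\beta<1$.
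\item[(v)] $d(x+e,E_w)\le\kappa(\theta(x)+\|e\|)$ for all $x\in A$ and
$e\in X$.
\item[(vi)] $d(x,E_w)\le\gamma(\theta_+(x)+d_A(x))$ for all $x\in X$.
\item[(vii)] $d(x,E_w)\le\kappa\zeta(x)$ for all $x\in X$.
\item[(viii)] Every $x\in A\setminus E_w$ admits $y\in A\setminus\{x\}$ with
$\theta(y)\le\theta(x)-c\|x-y\|$.
\item[(ix)] $m(x)\ge\gamma$ for all $x\in A\setminus E_w$.
\item[(x)] $d\bigl(F(x),\WMin(F(A),C)\bigr)\le c\,\theta(x)$ for all $x\in A$.
\item[(xi)] The lower limit of $d_{\Ah}(x)/d(x,E_w)$, as $d(x,E_w)\to0$ with
$x\in A\setminus E_w$, is positive.
\item[(xii)] $d_H(\Phi(t),E_w)\le\beta t$ for all $t\in[0,t_0]$.
\item[(xiii)] For some open $U\supseteq E_w$, one has
$d(x,\Phi(0))\le\kappa\,d(0,\Phi^{-1}(x))$ for all $x\in A\cap U$.
\end{enumerate}
These conditions are related as follows.
\begin{enumerate}
\item Conditions (i)--(ix) are equivalent, and they imply (x)--(xiii).
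\item If some $\mu>0$ satisfies $\|F(z)\|\ge\mu\|z\|$ on $A-A$, then (x)
implies (i)--(ix).
\item For bounded $A$, condition (xii) implies (i)--(ix).
\item For compact $A$, each of (xi) and (xiii) implies (i)--(ix).
\end{enumerate}
\end{theorem}

\begin{proof}
We go once around a cycle through (i)--(ix), and then treat the other four
conditions.

\medskip\noindent
\textbf{(i) $\Rightarrow$ (v) $\Rightarrow$ (vii).}
By (i), $d(a+e,E_w)\le d(a,E_w)+\|e\|\le\tau\theta(a)+\|e\|$ for $a\in A$,
which gives (v). Applying (v) at $a$ with $e=x-a$, and taking the infimum
over $a\in A$, gives (vii).

\medskip\noindent
\textbf{(vii) $\Rightarrow$ (vi) $\Rightarrow$ (ii) $\Rightarrow$ (iii).}
Lemma~\ref{lem} gives $\theta(a)\le\theta_+(x)+L\|x-a\|$ for $a\in A$, and
$\theta_+\le L\,d_{\Ah}$. Therefore
\begin{equation}\label{chain}
\zeta\le(1+L)(\theta_++d_A)\le(1+L)^2\max\{d_A,d_{\Ah}\}
\quad\text{on }X.
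\end{equation}
Since $E_w=A\cap\Ah$, the first two implications follow. The third is
restriction to $A$.

\medskip\noindent
\textbf{(iii) $\Rightarrow$ (iv) $\Rightarrow$ (ix) $\Rightarrow$ (viii).}
By (iii) and Lemma~\ref{lem}(b), every $x\in A$ admits $y\in E_w$ with
$\|x-y\|\le2\tau\|u\|\theta(x)$; take $y=x$ if $\theta(x)=0$. As
$\theta(y)=0$, this gives (iv). For $x\in A\setminus E_w$, any $y$ as in (iv)
shows that $m(x)\ge(1-\beta)/\alpha$, which is (ix). By the definition of
$m$, (ix) gives (viii) with any $c\in(0,\gamma)$.

\medskip\noindent
\textbf{(viii) $\Rightarrow$ (i).}
For $x\in A$, let
\[
S(x)=\{y\in A:\theta(y)+c\|x-y\|\le\theta(x)\}.
\]
This set is closed and bounded and contains $x$. By the triangle inequality,
$S(y)\subseteq S(x)$ whenever $y\in S(x)$. Starting from $x_0=x$, choose
$x_{n+1}\in S(x_n)$ with
$\|x_{n+1}-x_n\|\ge\frac12\sup_{y\in S(x_n)}\|y-x_n\|$. The sequence
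$\theta(x_n)$ is nonincreasing and nonnegative, so
\[
\diam S(x_n)\le4\|x_{n+1}-x_n\|
\le\frac4c\bigl(\theta(x_n)-\theta(x_{n+1})\bigr)\to0.
\]
By completeness, the nested closed sets $S(x_n)$ have exactly one common
point $z$. Each of them contains $S(z)$, so $S(z)=\{z\}$, and (viii) forces
$z\in E_w$. Since $z\in S(x)$,
\begin{equation}\label{const}
d(x,E_w)\le\|x-z\|\le\theta(x)/c.
\end{equation}

\medskip\noindent
\textbf{Conditions (xi)--(xiii).}
Each of these says that the inequality $d(\cdot,E_w)\le\tau\theta$ holds, for
some $\tau>0$, on a part of $A$:
\[
\begin{array}{lll}
\text{(xii):}&\text{on }\Phi(t_0)&\text{for some }t_0>0;\\[2pt]
\text{(xi):}&\text{on }A\cap\{d(\cdot,E_w)<\eta\}&\text{for some }\eta>0;\\[2pt]
\text{(xiii):}&\text{on }A\cap U&\text{for some open }U\supseteq E_w.
\end{array}
\]
For (xii), note that $d_H(\Phi(t),E_w)=\sup_{x\in\Phi(t)}d(x,E_w)$; take
$t=\theta(x)$ in one direction and use $\theta(x)\le t$ in the other. For
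(xi), use Lemma~\ref{lem}(b). For (xiii), note that $\Phi(0)=E_w$ and
$\Phi^{-1}(x)=[\theta(x),\infty)$.

By Lemma~\ref{lem}(a),
\[
A\supseteq\Phi(t_0)\supseteq A\cap\{d(\cdot,E_w)<t_0/L\},
\]
and each set $\{d(\cdot,E_w)<\eta\}$ is open and contains $E_w$. Hence
(i) $\Rightarrow$ (xii) $\Rightarrow$ (xi) $\Rightarrow$ (xiii).

If $A$ is compact, then $\theta$ is bounded away from $0$ on the compact set
$A\setminus U$. Thus $\Phi(t_0)\subseteq U$ for small $t_0>0$, and
(xiii) $\Rightarrow$ (xii).

If $A$ is bounded and (xii) holds, then $E_w\neq\emptyset$, because
$\Phi(t_0)\neq\emptyset$ by Lemma~\ref{lem}(c). On $A\setminus\Phi(t_0)$ we
then have $d(\cdot,E_w)\le\diam A\le t_0^{-1}(\diam A)\,\theta$. So
(xii) $\Rightarrow$ (i).

\medskip\noindent
\textbf{Condition (x).}
For $x\in A$ and $z\in E_w$ we have $\|F(x)-F(z)\|\le L\|x-z\|$. Under the
hypothesis of assertion~2, we also have $\mu\|x-z\|\le\|F(x)-F(z)\|$. Taking
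infima over $z$ gives (i) $\Rightarrow$ (x) and (x) $\Rightarrow$ (i),
respectively.
\end{proof}

\begin{remark}
We compare this proof with the earlier arguments and record the sources of
its ingredients.

Liu, Ng and Yang \cite{LNY} proved the equivalence of (i), (ii) and (iii),
and \cite{Han} quotes their Theorems 1, 3 and 4 for it. Here (ii) and (iii)
lie on the cycle, so linear regularity needs no argument of its own.

In \cite{Han}, and again in \cite[Theorems 3.1 and 3.2]{Han2}, each of
(iv)--(vii) is compared with (i) in both directions. Completeness is used
twice, in a geometric iteration for (iv) and in Ekeland's principle for
(viii). The implication (iv) $\Rightarrow$ (ix) makes the iteration
unnecessary. The separate approximation arguments for (v) and (vi) are
replaced by the triangle inequality and \eqref{chain}. For (xi)--(xiii),
\cite{Han} gives three local-to-global arguments, two of which use
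compactness. Here one suffices, and we obtain in addition
(xii) $\Rightarrow$ (xi) $\Rightarrow$ (xiii) without further hypotheses.

The implication (viii) $\Rightarrow$ (i) is Takahashi's existence theorem
\cite{Takahashi} with the distance estimate of Hamel \cite{Hamel}. Its proof
above is the classical nested-set argument behind Ekeland's principle
\cite{Ekeland}, written out to keep the paper self-contained. The equivalence
of (i) and (ix) is also known for general functions; see
\cite[Theorem 3.2]{CK}. The first inequality in \eqref{chain} is the usual
Lipschitz estimate of exact penalization \cite{Clarke}.

Convexity of $A$ has not been used. Lemma~\ref{lem} and Theorem~\ref{main}
therefore hold for every nonempty closed set $A$ for which $\theta$ is
finite.
\end{remark}

\section{Error bounds via directional derivatives}

Since $A$ and $C$ are convex, convex combinations of the balls in
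\eqref{ball} show that the open set $\{\theta>0\}$ is convex and that
$\theta$ is concave on it. On this set $\theta=\theta_+$ is also Lipschitz.
Hence
\[
\theta'(x;d)=\lim_{t\downarrow0}\frac{\theta(x+td)-\theta(x)}{t}
\]
exists and is finite for $x\in A\setminus E_w$ and $d\in X$. Let $T_A(x)$ be
the set of all $d$ such that $x+t_kd_k\in A$ for some $t_k\downarrow0$ and
$d_k\to d$, and put
\[
\varphi(x)=\inf\{\theta'(x;d):d\in T_A(x),\ \|d\|=1\}.
\]
The next criterion is \cite[Theorem 6.3]{Han}, where $A$ is assumed compact.
A version for general Lipschitz functions is \cite[Theorem 4.4]{Han2}. As in
\cite{Han}, we deduce it from (viii).

\begin{theorem}\label{dir}
If $\gamma>0$ and $\varphi\le-\gamma$ on $A\setminus E_w$, then
$d(x,E_w)\le\theta(x)/\gamma$ for all $x\in A$.
\end{theorem}

\begin{proof}
Let $0<c<\gamma$ and $x\in A\setminus E_w$. Choose a unit vector
$d\in T_A(x)$ with $\theta'(x;d)<-c$, and points $y_k=x+t_kd_k\in A$ with
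$t_k\downarrow0$ and $d_k\to d$. Since $\theta$ is Lipschitz near $x$,
\[
\frac{\theta(y_k)-\theta(x)}{\|y_k-x\|}\to\theta'(x;d)<-c.
\]
So (viii) holds with constant $c$. Apply \eqref{const} and let
$c\uparrow\gamma$.
\end{proof}

For convex functions on convex sets the criterion is also necessary
\cite{Han2}. For the merit function it is not, even when $A$ is compact.

\begin{counterexample}\label{ex}
Give $X=\mathbb R^3$ and $Y=\mathbb R^2$ their Euclidean norms. Let
$C=\mathbb R^2_+$, $F(x)=(x_1,x_2)$ and
\[
A=\{x\in\mathbb R^3:0\le x_1\le2x_2,\ x_3^2\le x_2\le1\}.
\]
The set $A$ is compact and convex. Since $0\in A$ and $F(A)\subseteq C$, the
first supremum in \eqref{ball} is attained at $a=0$. Thus
\[
\theta_+(x)=\max\{0,\min\{x_1,x_2\}\},\qquad E_w=\{x\in A:x_1=0\}.
\]
For $x\in A$ the point $(0,x_2,x_3)$ lies in $E_w$. Hence
$d(x,E_w)=x_1\le2\theta(x)$, and $\theta$ has a global error bound on $A$.

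For $0<s<1$, let $p_s=(2s^2,s^2,s)\in A\setminus E_w$. Near $p_s$ we have
$\theta(x)=x_2$, so $\theta'(p_s;d)=d_2$. The affine function
$x_2-2sx_3+s^2$ vanishes at $p_s$ and is at least $(x_3-s)^2\ge0$ on $A$.
Therefore every unit vector $d\in T_A(p_s)$ satisfies $d_2\ge2sd_3\ge-2s$.
It follows that $\varphi(p_s)\ge-2s$. Letting $s\downarrow0$, we see that the
condition $\sup_{A\setminus E_w}\varphi<0$ fails.
\end{counterexample}

\begin{remark}
For general functions it is known that a uniform lower bound on the local
slope corresponds to a uniform error bound for all sublevel sets, rather than
for the zero set alone \cite{AC}. A slope tending to zero along a parabola
also appears in \cite[Appendix A]{WLX}, on a nonconvex set and for another
purpose.
\end{remark}

\section{Conclusion}

The relations among Han's thirteen conditions rest on little structure. The
function $\theta_+$ is Lipschitz, is comparable to $d_{\Ah}$, and has infimum
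zero on $A$, and all three facts follow from \eqref{ball}. The rest of the
proof is metric. The global slope characterizes the error bound, whereas
uniform negativity of the minimal directional derivative is strictly
stronger, already for two linear objectives on a compact convex subset of
$\mathbb R^3$.

\begin{thebibliography}{99}\small

\bibitem{AC} D. Az\'e and J.-N. Corvellec, Characterizations of error bounds
for lower semicontinuous functions on metric spaces, \emph{ESAIM Control
Optim. Calc. Var.} 10 (2004), 409--425.

\bibitem{Clarke} F. H. Clarke, \emph{Optimization and Nonsmooth Analysis},
Wiley, New York, 1983.

\bibitem{CK} N. D. Cuong and A. Y. Kruger, Error bounds revisited,
arXiv:2012.03941.

\bibitem{Ekeland} I. Ekeland, Nonconvex minimization problems, \emph{Bull.
Amer. Math. Soc. (N.S.)} 1 (1979), 443--474.

\bibitem{GW} C. Gerth and P. Weidner, Nonconvex separation theorems and some
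applications in vector optimization, \emph{J. Optim. Theory Appl.} 67 (1990),
297--320.

\bibitem{Hamel} A. Hamel, Remarks to an equivalent formulation of Ekeland's
variational principle, \emph{Optimization} 31 (1994), 233--238.

\bibitem{Han} Y. Han, Directional derivatives and error bounds of merit
functions in vector optimization, arXiv:2607.18781, 2026.

\bibitem{Han2} Y. Han, Global and local error bounds: characterizations via
directional derivatives and tangent cones, arXiv:2607.29004, 2026.

\bibitem{HU} J.-B. Hiriart-Urruty, Tangent cones, generalized gradients and
mathematical programming in Banach spaces, \emph{Math. Oper. Res.} 4 (1979),
79--97.

\bibitem{Hoffman} A. J. Hoffman, On approximate solutions of systems of
linear inequalities, \emph{J. Res. Nat. Bur. Standards} 49 (1952), 263--265.

\bibitem{Jahn} J. Jahn, \emph{Vector Optimization: Theory, Applications, and
Extensions}, Springer, Berlin, 2004.

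\bibitem{Kruger} A. Y. Kruger, Error bounds and metric subregularity,
\emph{Optimization} 64 (2015), 49--79.

\bibitem{LNY} C. G. Liu, K. F. Ng and W. H. Yang, Merit functions in vector
optimization, \emph{Math. Program.} 119 (2009), 215--237. (Theorem numbers as
quoted in \cite{Han}.)

\bibitem{NgZheng} K. F. Ng and X. Y. Zheng, Error bounds for lower
semicontinuous functions in normed spaces, \emph{SIAM J. Optim.} 12 (2001),
1--17.

\bibitem{Takahashi} W. Takahashi, Existence theorems generalizing fixed point
theorems for multivalued mappings, in \emph{Fixed Point Theory and
Applications}, Pitman Res. Notes Math. Ser. 252, Longman, Harlow, 1991,
397--406.

\bibitem{WLX} H. Wu, C.-p. Lee and Y. Xie, Transferability of error bounds
and the Kurdyka--\L{}ojasiewicz property under $C^1$ partial smoothness,
arXiv:2605.02754, 2026.

\end{thebibliography}
\end{document}
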